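# A Short Proof of the Error Guarantees for Conditional Incremental Effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional incremental effects describe how mean outcomes in subgroups respond when the odds of treatment are multiplied by a constant. McClean, Branson and Kennedy (2022) proved that their Projection-Learner for three such effects is asymptotically linear, up to a remainder of second order in the nuisance errors. We give a shorter proof that treats the three effects together. Each effect is a value, a difference, or a derivative of one ratio of conditional means. The bias of the pseudo-outcome for that ratio is exactly a product of two errors, and the odds multiplier enters the product only through smooth coefficients. Differencing or differentiating therefore preserves the bias bound. The same bound gives the oracle expansion for the I-DR-Learner.

## 1 Introduction

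In many studies some subjects are almost certain to be treated, or almost certain not to be. Incremental interventions (Kennedy, 2019) suit such studies because they only rescale each subject's odds of treatment. McClean, Branson and Kennedy (2022), henceforth MBK, used these interventions to study heterogeneity. They defined the conditional incremental effect (CIE), a contrast of two such effects (CICE), and a derivative effect (CIDE). Their main result, Theorem 1, is an asymptotically linear expansion for an estimator of the projection of any of these effects onto a working model. Their Theorem 2 is its counterpart for nonparametric regression.

The substance of both results is that an estimated pseudo-outcome has second-order bias. For the CIDE, MBK expand a three-term influence function at two distributions, regroup the difference, and factor the resulting rational functions by hand. For the CIE and CICE they appeal to a separate calculation, Lemmas 5 and 6 of Kennedy (2019). The average derivative effect can also be approached through the theory of propensity-weighted treatment effects (Wang, Liu and Yang, 2025). That theory keeps separate corrections for the outcome model and for the weight.

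Our starting point comes from work on exponential tilts. Díaz and Hejazi (2020) observed that incremental interventions are tilts of the treatment distribution. Schindl, Shen and Kennedy (2024, Section 5.1) wrote the influence function of the average effect as a ratio of conditional means plus one weighted residual; see also Huang et al. (2026). At a fixed odds multiplier, the product form of the resulting bias is an instance of the familiar mixed bias property (Rotnitzky, Smucler and Robins, 2021). We claim neither of these facts as new.

### 1.1 Contribution and Structure

Our contribution is to compute the conditional bias *before* differentiating in the odds multiplier. One elementary identity then replaces both bias calculations in MBK, and its derivative never has to be evaluated.

The passage from bias to asymptotic linearity is the usual estimating equation argument (van der Vaart, 1998, Theorem 5.31; Kennedy, Balakrishnan and Wasserman, 2021, Lemma 3). It uses the conditional Chebyshev bound of Kennedy, Balakrishnan and G'Sell (2020). We write this argument out in full, and no lemma from MBK or from these sources is assumed.

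Section 2 defines the estimands and pseudo-outcomes. Section 3 states the results, and Section 4 concludes. Appendix A contains the entire proof. Appendix B concerns the wording of MBK's Donsker assumption, and checks that their theorem is also covered when read word for word.

### 1.2 Notation

We observe independent samples $D_1$ and $D_2$, each consisting of $n$ iid copies of $Z=(X,A,Y)$. Here $X$ are covariates, $A\in\{0,1\}$ is treatment, $Y$ is an integrable outcome, and $V\subseteq X$ are the covariates of interest.

Nuisance functions are fitted on $D_1$. The operators $\mathbb P$ and $\mathbb E(\cdot\mid X)$ integrate over a new observation, holding estimates fixed. We write $\mathbb P_n$ for the average over $D_2$ and set $\mathbb G_n=\sqrt n(\mathbb P_n-\mathbb P)$. The Euclidean norm is $|\cdot|$, and $\|f\|^2=\mathbb P|f|^2$. Statements about suprema are in outer probability where necessary.

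## 2 Estimands and Pseudo-Outcomes for Conditional Incremental Effects

### 2.1 Conditional Incremental Effects

Suppressing the argument $X$, let
$$
\pi=\mathbb P(A=1\mid X),\qquad \mu_a=\mathbb E(Y\mid A=a,X),\qquad \gamma=\mu_1-\mu_0 .
$$
We do not assume positivity. Where treatment $a$ has probability zero, any version of $\mu_a$ may be used. For an odds multiplier $t>0$, define
$$
\nu_t=t\pi+1-\pi,\qquad q_t=\frac{t\pi}{\nu_t},\qquad m_t=q_t\mu_1+(1-q_t)\mu_0 .
$$
Summing over the two values of $A$ shows that $m_t$ is a ratio of conditional means:
$$
\mathbb E(t^A\mid X)=\nu_t,\qquad \mathbb E(t^AY\mid X)=\nu_tm_t. \tag{1}
$$

Fix $\delta,\delta_u,\delta_l>0$, and let $L$ be one of three linear operations on functions of $t$:
$$
\text{CIE: } Lf_t=f_\delta,\qquad \text{CICE: } Lf_t=f_{\delta_u}-f_{\delta_l},\qquad \text{CIDE: } Lf_t=\partial_tf_t\big|_{t=\delta}.
$$
The estimand is $\tau(v)=\mathbb E(Lm_t\mid V=v)$. Under consistency and exchangeability, $m_t$ is the mean outcome given $X$ when treatment is assigned with probability $q_t$, and $\tau$ is the corresponding effect of MBK. The causal assumptions play no other role.

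### 2.2 Pseudo-Outcomes

MBK use the following un-centered influence functions as pseudo-outcomes. For the CIE,
$$
\xi=m_\delta+\frac{\delta^A}{\nu_\delta}(Y-\mu_A)+\frac{\delta}{\nu_\delta^2}(A-\pi)\gamma. \tag{2}
$$
For the CICE, $\xi$ is the difference of (2) at $\delta_u$ and $\delta_l$. For the CIDE,
$$
\xi=\frac{\pi(1-\pi)}{\nu_\delta^2}\gamma+\frac{A-\pi}{\nu_\delta^2}(Y-\mu_A)+\left(\frac1{\nu_\delta^2}-\frac{2\delta\pi}{\nu_\delta^3}\right)(A-\pi)\gamma. \tag{3}
$$
In the middle term of (3) we have cancelled MBK's inverse probability weights against their factor $\pi(1-\pi)$. All three pseudo-outcomes come from one expression.

**Lemma 1.** *For any values of $\pi\in[0,1]$, $\mu_0$ and $\mu_1$, we have $\xi=L\zeta_t$, where*
$$
\zeta_t=m_t+\frac{t^A}{\nu_t}(Y-m_t).
$$

## 3 Estimating conditional incremental effects

Write $\eta=(\mu_0,\mu_1,\pi)$, and let $\hat\eta$ be its estimate, with $\hat\pi\in[0,1]$. A hat on any quantity from Section 2 means that $\hat\eta$ replaces $\eta$. The conditional bias of the pseudo-outcome is $\hat b(X)=\mathbb E(\hat\xi-\xi\mid X)$.

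**Lemma 2.** *We have $\mathbb E(\xi\mid X)=Lm_t$ and*
$$
\hat b=L\left\{\left(1-\frac{\nu_t}{\hat\nu_t}\right)(\hat m_t-m_t)\right\}. \tag{4}
$$
*Moreover, for a constant $K$ depending only on $L$,*
$$
|\hat b|\le K\,|\hat\pi-\pi|\,\Big(|\hat\mu_0-\mu_0|+|\hat\mu_1-\mu_1|+|\gamma|\,|\hat\pi-\pi|\Big). \tag{5}
$$

Lemma 2 is the only fact about incremental interventions that the two theorems require.

### 3.1 The Projection-Learner

Let $g_\beta(v)$ be a working model that is differentiable in $\beta\in\mathbb R^p$, with gradient $\dot g_\beta(v)$. The coefficient $\beta^*$ of the least squares projection of $\tau$ satisfies
$$
\mathbb P\{\dot g_{\beta^*}(\tau-g_{\beta^*})\}=0. \tag{6}
$$
Define
$$
\varphi_\beta(\eta)=\dot g_\beta(V)\{\xi-g_\beta(V)\},\qquad \hat\varphi_\beta=\varphi_\beta(\hat\eta),\qquad \varphi^*=\varphi_{\beta^*}(\eta).
$$
These functions are taken to be square integrable, as MBK's Donsker assumption entails. MBK's statement subtracts the population moment from $\varphi_\beta$. That moment vanishes at $\beta^*$, and their algorithm and proof use the un-centered function above.

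**Algorithm 1** (Projection-Learner of MBK). Fit $\hat\eta$ on $D_1$. Then use $D_2$ to find $\hat\beta$ with $\mathbb P_n\hat\varphi_{\hat\beta}=0$. An error of $o_{\mathbb P}(n^{-1/2})$ in this equation is allowed.

**Theorem 1** (MBK, Theorem 1). *For the CIE, CICE or CIDE, assume the following, where $C<\infty$.*

(a) *$|\gamma|\le C$ and $|\hat\gamma|\le C$ almost surely.*

(b) *$|\dot g_\beta(v)|\le C$ for all $\beta$ and $v$.*

(c) *With the fitted nuisance functions held fixed, $\hat\varphi_\beta$ is Donsker in $\beta$, in the following sense. For some neighborhood $B$ of $\beta^*$ and every sequence $r_n\downarrow0$,*
$$
w_n(r_n):=\sup\Big\{|\mathbb G_n(\hat\varphi_\beta-\hat\varphi_{\beta'})|:\ \beta,\beta'\in B,\ \|\hat\varphi_\beta-\hat\varphi_{\beta'}\|\le r_n\Big\}=o_{\mathbb P}(1).
$$

(d) *$\hat\beta-\beta^*=o_{\mathbb P}(1)$ and $\|\hat\varphi_{\hat\beta}-\varphi^*\|=o_{\mathbb P}(1)$.*

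(e) *The map $\beta\mapsto\mathbb P\varphi_\beta(\bar\eta)$ is differentiable at $\beta^*$, uniformly over a family of nuisance values $\bar\eta$ containing $\eta$ and $\hat\eta$. Its derivative $M(\bar\eta)$ satisfies $M(\hat\eta)\overset{p}{\to}M:=M(\eta)$, and $M$ is nonsingular.*

*Then*
$$
\hat\beta-\beta^*=-M^{-1}(\mathbb P_n-\mathbb P)\varphi^*+O_{\mathbb P}(R_n)+o_{\mathbb P}(n^{-1/2}),
$$
*where $R_n=\big(\|\hat\mu-\mu\|+\|\hat\pi-\pi\|\big)\|\hat\pi-\pi\|$ and $\mu=(\mu_0,\mu_1)$.*

In particular, if $R_n=o_{\mathbb P}(n^{-1/2})$, then $\sqrt n(\hat\beta-\beta^*)$ is asymptotically normal with mean zero and covariance $M^{-1}\mathbb P(\varphi^*\varphi^{*T})M^{-T}$. This is MBK's Corollary 2.

*Remark 1.* MBK word (c) as a Donsker condition for each fixed nuisance value. Their proof applies it at $\hat\eta$, treated as fixed by sample splitting, and our display spells out the equicontinuity used there. Since $\hat\eta$ changes with $n$, the two wordings need comparing, which we do in Appendix B. If MBK's conditions (c) and (e) range over all nuisance values, as written, then they imply our (c). If they range only over a smaller family, the Donsker property for each member separately is not enough, and the conclusion can be false.

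### 3.2 The I-DR-Learner

Let $\hat{\mathbb E}_n(\cdot\mid V=v)$ be a regression procedure run on $D_2$. The I-DR-Learner and its oracle version are
$$
\hat\tau(v)=\hat{\mathbb E}_n(\hat\xi\mid V=v),\qquad \tilde\tau(v)=\hat{\mathbb E}_n(\xi\mid V=v).
$$
MBK assume that the procedure is *stable* in the sense of Kennedy (2020). In this setting, stability means that
$$
\frac{\hat\tau(v)-\tilde\tau(v)-\hat{\mathbb E}_n\{\hat b(X)\mid V=v\}}{\big(\mathbb E[\{\tilde\tau(v)-\mathbb E(\xi\mid V=v)\}^2]\big)^{1/2}}\overset{p}{\to}0 \tag{7}
$$
whenever $\hat\xi$ is consistent for $\xi$ in a specified metric. This consistency is tacit in MBK's statement.

**Theorem 2** (MBK, Theorem 2). *Assume (a), stability, and consistency of $\hat\xi$ in that metric. Let $R^*(v)^2=\mathbb E[\{\tilde\tau(v)-\tau(v)\}^2]$. Then*
$$
\hat\tau(v)-\tau(v)=\tilde\tau(v)-\tau(v)+\hat{\mathbb E}_n\{\hat b(X)\mid V=v\}+o_{\mathbb P}\{R^*(v)\},
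$$
*and $\hat b$ satisfies (5) with $C$ in place of $|\gamma|$.*

## 4 Discussion

The guarantees for both learners and all three effects follow from the single product in (4). The proof of Theorem 1 uses little about $L$. It applies unchanged to any finite linear combination of values and derivatives in $t$, with $L\zeta_t$ as the pseudo-outcome. It therefore also covers, for example, the curvature of the conditional effect curve. The bound on $\hat\gamma$ in (a) is never used. We have not considered MBK's separate results on the variance of the CIDE.

## References

Díaz, I. and Hejazi, N. S. (2020). Causal mediation analysis for stochastic interventions. *Journal of the Royal Statistical Society, Series B* 82.

Huang, Z., Dong, K., Lin, T. and Antonelli, J. (2026). Multivariate incremental effects for continuous treatments: Studying the health effects of environmental mixtures. arXiv:2604.23534.

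Kennedy, E. H. (2019). Nonparametric causal effects based on incremental propensity score interventions. *Journal of the American Statistical Association* 114.

Kennedy, E. H. (2020). Towards optimal doubly robust estimation of heterogeneous causal effects. arXiv:2004.14497.

Kennedy, E. H., Balakrishnan, S. and G'Sell, M. (2020). Sharp instruments for classifying compliers and generalizing causal effects. *Annals of Statistics* 48.

Kennedy, E. H., Balakrishnan, S. and Wasserman, L. (2021). Semiparametric counterfactual density estimation. arXiv:2102.12034.

McClean, A., Branson, Z. and Kennedy, E. H. (2022). Nonparametric estimation of conditional incremental effects. arXiv:2212.03578.

Rotnitzky, A., Smucler, E. and Robins, J. M. (2021). Characterization of parameters with a mixed bias property. *Biometrika* 108.

Schindl, K., Shen, S. and Kennedy, E. H. (2024). Incremental effects for continuous exposures. arXiv:2409.11967.

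van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, Y., Liu, Y. and Yang, S. (2025). Rate doubly robust estimation for weighted average treatment effects. arXiv:2509.14502.

## A Proofs for results in Sections 2 and 3

**Proof of Lemma 1.** We have
$$
Y-m_t=(Y-\mu_A)+(A-q_t)\gamma,\qquad t^A(A-q_t)=\frac{t(A-\pi)}{\nu_t},
$$
as one checks at $A=0$ and $A=1$. Hence $\zeta_t$ is (2) with $\delta=t$, which settles the CIE and CICE. Next,
$$
\partial_tq_t=\frac{\pi(1-\pi)}{\nu_t^2},\qquad \partial_t\frac{t^A}{\nu_t}=\frac{A-\pi}{\nu_t^2},\qquad \partial_t\frac{t}{\nu_t^2}=\frac1{\nu_t^2}-\frac{2t\pi}{\nu_t^3}.
$$
So (3) is the term-by-term derivative of (2). ∎

**Proof of Lemma 2.** By (1),
$$
\mathbb E(\hat\zeta_t\mid X)-m_t=\hat m_t-m_t+\frac{\nu_t}{\hat\nu_t}(m_t-\hat m_t)=\left(1-\frac{\nu_t}{\hat\nu_t}\right)(\hat m_t-m_t). \tag{8}
$$
The variable $\hat\zeta_t$ is a linear combination of $1,A,Y,AY$, with coefficients that depend only on $(t,X)$ and are smooth in $t$. So $L$ commutes with the conditional expectation. Apply $L$ to (8) and use Lemma 1. The case $\hat\eta=\eta$ gives $\mathbb E(\xi\mid X)=Lm_t$, and the general case gives (4).

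Put $e=\hat\pi-\pi$ and $e_a=\hat\mu_a-\mu_a$. Since $\hat q_t-q_t=te/(\nu_t\hat\nu_t)$, the two factors in (8) are
$$
1-\frac{\nu_t}{\hat\nu_t}=\frac{t-1}{\hat\nu_t}\,e,\qquad \hat m_t-m_t=(1-\hat q_t)e_0+\hat q_te_1+\frac{t}{\nu_t\hat\nu_t}\gamma e .
$$
Their product has the form $e(c_0e_0+c_1e_1+c_2\gamma e)$, where only the $c_j$ depend on $t$. Each $c_j$ is a smooth function of $(t,\pi,\hat\pi)\in(0,\infty)\times[0,1]^2$, because $\nu_t,\hat\nu_t\ge\min(1,t)$. Thus each $Lc_j$ is continuous on $[0,1]^2$, and hence bounded. This proves (5). ∎

**Proof of Theorem 1.** The estimating equation reads
$$
o_{\mathbb P}(n^{-1/2})=(\mathbb P_n-\mathbb P)\varphi^*+\underbrace{\mathbb P\hat\varphi_{\beta^*}}_{T_1}+\underbrace{(\mathbb P_n-\mathbb P)(\hat\varphi_{\hat\beta}-\varphi^*)}_{T_2}+\underbrace{\mathbb P(\hat\varphi_{\hat\beta}-\hat\varphi_{\beta^*})}_{T_3}. \tag{9}
$$

By Lemma 2 and (6), $T_1=\mathbb P(\dot g_{\beta^*}\hat b)$. By (5), (a), (b) and Cauchy–Schwarz, $|T_1|$ is at most a constant times $R_n$.

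For $T_2$, use (d) to choose $r_n\downarrow0$ such that
$$
S=\{\beta\in B:\|\hat\varphi_\beta-\varphi^*\|\le r_n\}
$$
contains $\hat\beta$ with probability tending to one. This set depends only on $D_1$. Condition on $D_1$ and, if $S$ is nonempty, fix any $\beta'\in S$. When $\hat\beta\in S$,
$$
\sqrt n\,|T_2|\le w_n(2r_n)+|\mathbb G_n(\hat\varphi_{\beta'}-\varphi^*)|.
$$
The first term is $o_{\mathbb P}(1)$ by (c), and the second has conditional second moment at most $r_n^2$. Hence $T_2=o_{\mathbb P}(n^{-1/2})$.

For $T_3$, write $h=\hat\beta-\beta^*$. By (d) and (e), $T_3=Mh+\rho$ with $|\rho|=o_{\mathbb P}(1)|h|$. So $T_3=M_nh$, where $M_n=M+\rho h^T/|h|^2\overset{p}{\to}M$; we take $M_n=M$ if $h=0$.

With probability tending to one $M_n$ is invertible, and (9) gives
$$
\hat\beta-\beta^*=-\{M^{-1}+o_{\mathbb P}(1)\}\big\{(\mathbb P_n-\mathbb P)\varphi^*+O_{\mathbb P}(R_n)+o_{\mathbb P}(n^{-1/2})\big\}.
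$$
Since $(\mathbb P_n-\mathbb P)\varphi^*=O_{\mathbb P}(n^{-1/2})$, this is the stated expansion. ∎

**Proof of Theorem 2.** Lemma 2 gives $\mathbb E(\xi\mid V)=\tau(V)$, so the denominator in (7) is $R^*(v)$. Rearranging (7) gives the expansion. The bound on $\hat b$ follows from (5) and (a). ∎

## B The Donsker condition for Theorem 1

This appendix proves the two claims in Remark 1. Nothing in Appendix A depends on it.

**Proposition 1.** *Condition (c) holds in each of the following cases.*

(i) *On a ball around $\beta^*$, the map $\beta\mapsto g_\beta(V)$ is almost surely a polynomial of bounded degree. This includes every linear working model.*

(ii) *Condition (b) holds, the class $\{\varphi_\beta(\eta)\}$ is Donsker, and the differentiability in (e) is uniform over all nuisance values. This includes MBK's assumptions read word for word.*

**Proof.** (i) Here $\hat\varphi_\beta$ is also a polynomial in $\beta$ of bounded degree. By interpolation, its coordinates lie in a subspace of $L_2(\mathbb P)$ that is determined by $D_1$ and has dimension at most a fixed $N$. For an orthonormal basis $(f_j)$ of this subspace, Cauchy–Schwarz gives
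$$
w_n(r)^2\le r^2\sum_j(\mathbb G_nf_j)^2 .
$$
The right side has conditional mean at most $Nr^2$.

(ii) For the CIE at $\delta=1$ and the CICE with $\delta_u=\delta_l$, we have $\hat\xi=\xi$. Then (c) is the equicontinuity of a single Donsker class. We reduce the remaining cases to (i).

Set $\bar\pi=3/4$ where $\pi<1/2$, and $\bar\pi=1/4$ elsewhere. By (4), changing $\bar\mu_0=\bar\mu_1$ from $0$ to a bounded function $u(X)$ adds $\kappa u$ to the conditional mean of the pseudo-outcome, where
$$
\kappa=(\bar\pi-\pi)\,L\{(t-1)/\bar\nu_t\}.
$$
The function $(t-1)/\bar\nu_t$ has derivative $\bar\nu_t^{-2}>0$ and vanishes only at $t=1$. So $|\kappa|$ is bounded away from zero. Taking $u=k/\kappa$ shows that, for every bounded $k(V)$, the map $\beta\mapsto\mathbb P(k\dot g_\beta)$ is a difference of two of the maps in (e).

By uniformity, there is an open ball $B$ around $\beta^*$ on which all the maps in (e) have first-order Taylor remainder at most $1$ in norm. The remainder of $\mathbb P(k\dot g_\beta)$ on $B$ is therefore at most $2$ for every $k$. It is linear in $k$, so it is zero. By (b) and dominated convergence, $\mathbb P\{k(g_\beta-g_{\beta^*})\}$ has gradient $\mathbb P(k\dot g_\beta)$. It is thus a polynomial of degree at most two on $B$.

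Choose finitely many points $\beta_j\in B$ and polynomials $\ell_j$ such that $f=\sum_jf(\beta_j)\ell_j$ for every polynomial $f$ of degree at most two. Since $k$ is arbitrary, for each $\beta\in B$,
$$
g_\beta-g_{\beta^*}=\sum_j\ell_j(\beta)(g_{\beta_j}-g_{\beta^*})\quad\text{almost surely}.
$$
By continuity in $\beta$, this holds almost surely for all $\beta\in B$ at once. So (i) applies. ∎

The next example shows that, over a restricted nuisance family, (c) cannot be replaced by the Donsker property for each member separately.

**Example 1.** Let $V=X$ be uniform on $(-1,1)$, let $A$ be an independent fair coin, and let $Y=0$. Consider the CIDE at $\delta=1$, and the family of nuisance values with $\bar\pi=1/2$ and $\bar\mu$ square integrable. Take $\hat\pi=1/2$ and $\hat\mu_0=\hat\mu_1=-2n\mathbf 1(X>0)$. Then (a) holds, and
$$
\xi=0,\qquad \hat\xi=n(2A-1)\mathbf 1(X>0),\qquad R_n=0 .
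$$

Let $\psi$ be a smooth function supported in $[-1,1]$ with range $[-1,1]$. For $|\beta|<1$, define $g_\beta=\int_0^\beta\dot g_s\,ds$, where
$$
\dot g_\beta(v)=\begin{cases}1,& v\le0,\\ \psi\{e^{1/\beta}(v-\beta)\},& v>0,\ \beta>0,\\ 0,& v>0,\ \beta\le0.\end{cases}
$$
This is continuous in $\beta$ for each $v$. Condition (b) holds, $|g_\beta|\le|\beta|$, $\beta^*=0$ and $\varphi^*=0$. Throughout the family, Lemma 2 gives
$$
\mathbb P\varphi_\beta(\bar\eta)=-\mathbb P(\dot g_\beta g_\beta)=-\beta/2+o(\beta),
$$
so (e) holds.

The functions $\dot g_\beta$ and $\dot g_\beta g_\beta$ are uniformly bounded and have uniformly bounded variation in $v$. Such classes have $L_2(Q)$ bracketing entropy $O(1/\epsilon)$ for every probability measure $Q$ (van der Vaart, 1998, Example 19.11). For a fixed member $\bar\eta$ with pseudo-outcome $\bar\xi$, apply this with $dQ\propto(1+\bar\xi^2)\,d\mathbb P$. It follows that $\{\varphi_\beta(\bar\eta)\}$ has a finite bracketing integral, and so is Donsker.

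Let $J=[n^{-1/3},4n^{-1/3}]$. With probability tending to one, some $V_i$ lies in the middle third of $J$, and all observations of $V$ are more than $n^{-3}$ apart. As $\beta$ crosses $J$, $\dot g_\beta(V_i)$ takes both values $\pm1$. At those two points $\dot g_\beta$ vanishes at every other positive observation, because its support in $v>0$ is exponentially short. Hence at those points
$$
\mathbb P_n\hat\varphi_\beta=\pm(2A_i-1)+O(n^{-1/3}).
$$
By continuity there is a root $\hat\beta\in J$. It satisfies (d), since
$$
\|\hat\varphi_{\hat\beta}\|\le\hat\beta+ne^{-1/(2\hat\beta)}\to0 .
$$
The expansion in Theorem 1 would give $\hat\beta=o_{\mathbb P}(n^{-1/2})$, whereas $\hat\beta\ge n^{-1/3}$.
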